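# TWO IS THE CRITICAL DIMENSION FOR LOCALIZING SLD GEOMETRY UNDER CIRCUIT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum natural gradient on noisy hardware requires the symmetric-logarithmic-derivative (SLD) quantum Fisher information matrix of a many-body mixed state. A recent proposal computes this metric from reduced states on small windows, but leaves open whether windows of bounded radius approximate the global metric. We answer this question for typical parameters, with error measured in trace norm per site. Our only assumption on the gate-local noise is that each trainable rotation dephases along its generator. On planar graphs, bounded windows suffice for every bounded-depth circuit at every positive dephasing rate, after an arbitrarily small Gaussian perturbation of any parameter vector. In three dimensions this statement is false. At most rates, however, bounded windows suffice in every dimension, because the Fisher information lost by localization obeys an area law. This weaker property holds for a class of bounded-degree graphs if and only if the class is hyperfinite. Whenever localization holds, the full SLD matrix, including all couplings between parameter blocks, can be estimated from a number of circuit shots independent of the number of qubits.

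## 1 INTRODUCTION

Quantum natural gradient (QNG) preconditions the gradient of a variational circuit with a metric on its output states (Stokes et al., 2020). Under noise, the relevant metric is the SLD quantum Fisher information matrix (QFIM) (Koczor & Benjamin, 2022). Its definition inverts a superoperator whose condition number is typically exponential in the system size. Anonymous (2026) proposed replacing it by the SLD metrics of reduced states on radius-$r$ windows. They showed that the resulting block-local matrix increases with $r$ and that its regularized form can be estimated with $O(n\log n)$ shots. They did not bound the radius at which it approaches the global metric.

Light cones do not supply such a bound. Distant qubits can carry information about errors near a gate, and so change how well its angle can be inferred. Even arbitrarily weak local noise can create conditional correlations that decay more slowly than any exponential (Newsom & Levin, 2026; Negari et al., 2026).

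We show that the graph decides whether a guarantee is possible for all bounded-depth circuits.

| Graphs of bounded degree | Do bounded windows recover the metric at typical parameters? |
|---|---|
| Planar | Yes, at every positive dephasing rate (Theorem 4.2). |
| Hyperfinite, including all lattices | Yes, at most rates (Theorem 4.1). On $\mathbb Z^3$, any prescribed rate can be exceptional (Theorem 4.3). |
| Not hyperfinite | No. Windows can miss the entire metric on an interval of rates (Theorem 4.4). |

The positive results assume no commutativity, Markov property or spectral gap, and they hold for arbitrarily weak noise. Section 5 turns them into an estimator of the full QFIM.

The proofs view dephasing as a Gaussian error in the rotation angles. Fisher information is then a derivative of entropy with respect to the dephasing rate, and entropy is additive over boxes up to boundary terms. In a $D$-dimensional box of side $L$, the exterior is therefore worth at most a change of order $1/L$ in the rate. The box cannot reliably detect a change of order $L^{-D/2}$. The second scale is at least the first exactly when $D\le2$.

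## 2 RELATED WORK

Płodzień & Chwedeńczuk (2026) study the Fisher information of finite blocks in a spin chain. De Palma et al. (2017) prove a locality result for thermometry at high temperature. Wang et al. (2026) estimate the mixed-state QFIM from purification oracles under conditioning assumptions. Locality of noisy states is often studied through decay of conditional mutual information, which is known in special settings, such as stabilizer states under weak or strong Pauli noise (Yang et al., 2026). Our arguments do not use such decay.

The closest precedent for Theorems 4.1 and 4.4 is classical. El Alaoui & Montanari (2021) proved that posterior marginals on amenable graphs are local for almost every amount of side information, and exhibited a gap on random regular graphs. We borrow their idea of integrating a boundary bound over a noise parameter. We combine it with a quantum de Bruijn identity (cf. König & Smith, 2014) and a communication bound in the style of Cleve et al. (1998).

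Theorem 4.2 removes the exceptional rates. Its scaling is that of Imry & Ma (1975), made rigorous for disordered Gibbs states by Aizenman & Wehr (1990) and Greenblatt et al. (2009). Multiscale quantitative versions appear in Chatterjee (2018) and Dario et al. (2021). Our states have no given local Hamiltonian, and the angle errors are averaged inside the density matrix. We replace the free-energy fluctuation argument by a bound on the variance of a quantum log-likelihood ratio.

## 3 BACKGROUND AND SETUP

### 3.1 Circuit model

Let $\Gamma=(V,E)$ have $n$ sites, each holding finitely many qubits. The input is a product state over sites. An *operation* is a channel on one site, or on two qubits at adjacent sites. Among the operations are $p$ trainable rotations $e^{i\theta_jG_j}$ with Pauli generators $G_j$. The *anchor* $q_j$ is a site on which rotation $j$ acts. All other operations are arbitrary parameter-independent channels, including entangling gates and noise.

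Each trainable operation includes the dephasing channel generated by $\rho\mapsto t(G_j\rho G_j-\rho)$, with $t>0$. Equivalently, the output satisfies

$$\rho(\theta,t)=\mathbb E_Z\,\rho(\theta+\sqrt t\,Z,0),\qquad Z\sim\mathcal N(0,I_p).\tag{1}$$

The Pauli–Lindblad model of Anonymous (2026), with generator rate $\eta$, has this form with $t=\eta$. Its remaining generators count as fixed operations.

A circuit is *$d$-bounded* if it has at most $d$ layers of operations on disjoint sites, each site holds at most $d$ qubits, and $\Gamma$ has degree at most $d$. *Uniform* parameters are drawn uniformly from $(\mathbb R/\pi\mathbb Z)^p$.

### 3.2 Localization error

Write $T_j=\partial_{\theta_j}\rho$ and $\mathcal R_\rho(L)=(\rho L+L\rho)/2$. The SLDs and the QFIM are defined by

$$\mathcal R_\rho(S_j)=T_j,\qquad F_{jl}=\langle S_j,S_l\rangle_\rho,\qquad \langle L,L'\rangle_\rho=\operatorname{tr}\big(L\,\mathcal R_\rho(L')\big).$$

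For $W\subseteq V$, let $\rho_W$, $T_{j,W}$, $S_{j,W}$ and $F_{j,W}=\|S_{j,W}\|_\rho^2$ be the corresponding reduced quantities. The operator $S_{j,W}$ is the orthogonal projection of $S_j$ onto operators supported on $W$. Hence

$$\Delta_j(W):=F_{jj}-F_{j,W}=\|S_j-S_{j,W}\|_\rho^2 .$$

Let $w_r(q)$ be the ball of radius $r$ around $q$. The total localization error is

$$\mathcal L_r(\theta,t)=\sum_{j=1}^p\Delta_j\big(w_r(q_j)\big).$$

This is the trace norm of the residual $E^{(r)}_{\rm loc}$ of Anonymous (2026).

We also use the Kubo–Mori information $F^{\rm KM}_{j,W}=\operatorname{tr}(T_{j,W}\,\partial_{\theta_j}\ln\rho_W)$ and its loss $\Delta^{\rm KM}_j(W)=F^{\rm KM}_{j,V}-F^{\rm KM}_{j,W}$. Entropy is denoted by $\mathsf S$ and relative entropy by $D(\cdot\|\cdot)$.

## 4 WHEN SLD GEOMETRY IS LOCAL

### 4.1 An area law for lost information

**Theorem 4.1 (Area law).** *Take a circuit of any depth on any graph. Partition $V$ into cells, let $W(j)$ be the cell containing $q_j$, and suppose that $K\ge1$ operations join different cells. Fix $\theta_0\in\mathbb R^p$ and $0<\delta\le\tau$. Draw $t$ uniformly from $[\tau,\tau+\delta]$, and then $\theta\sim\mathcal N(\theta_0,(\tau+\delta-t)I)$. For an absolute constant $C$,*

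$$\mathbb E\sum_j\Delta_j^{\rm KM}(W(j))\le\frac{10K}{\delta},\qquad \mathbb E\sum_j\Delta_j(W(j))\le \frac{CK}{\delta}\ln\Big(2+\frac{p\delta}{K}\Big).$$

Averaging over $\theta_0$ gives the same bounds for uniform parameters. On a grid of fixed dimension with at most $g$ operations per edge, cubic cells of diameter at most $r$ give $K=O(gn/r)$. If $p=\Omega(gn)$, as in a hardware-efficient ansatz, then

$$\frac1p\,\mathbb E\,\mathcal L_r=O\Big(\frac{\ln(2+r\delta)}{r\delta}\Big),$$

independently of system size and depth. The proof is given in Appendix A. Appendix C.3 shows that the order $K/\delta$ is attained.

### 4.2 Every rate in two dimensions

Call $\Gamma$ *two-dimensional with constant $c_0$* if, for every integer $k\ge1$, it has a partition into cells of at most $k$ sites with at most $c_0n/\sqrt k$ edges between cells. Planar graphs have this property, with $c_0$ depending only on the maximum degree (Lipton & Tarjan, 1980). Square and heavy-hexagonal layouts are examples.

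**Theorem 4.2 (Localization in two dimensions).** *For all $d,c_0,t,v>0$ there is a constant $C$ with the following property. Let $0<\varepsilon<1/2$ and $r\ge\exp\exp(C\varepsilon^{-3})$. Every $d$-bounded circuit on a graph that is two-dimensional with constant $c_0$ satisfies, for every $\theta_0$,*

$$\mathbb E_{\theta\sim\mathcal N(\theta_0,vI)}\,\mathcal L_r(\theta,t)\le\varepsilon n .$$

*The same bound holds for uniform parameters.*

Here the device's noise is neither changed nor averaged. The center $\theta_0$ can be any iterate of an optimizer. The proof is given in Appendix B.

### 4.3 Exceptional rates in three dimensions

**Theorem 4.3 (Failure in three dimensions).** *For every $t>0$ there is a $d$ such that, for every $r$, some $d$-bounded circuit on a cube in $\mathbb Z^3$ satisfies, for uniform parameters,*

$$\mathbb E\,\mathcal L_r(\theta,t)\ge\tfrac12e^{-4t}\,n .$$

Stacking independent copies gives the same failure in all higher dimensions. The proof is given in Appendix C.1.

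### 4.4 General graphs

A class of graphs is *hyperfinite* if, for every $\varepsilon>0$, there is a $k$ such that each of its graphs splits into cells of at most $k$ sites with at most $\varepsilon n$ edges between cells.

**Theorem 4.4 (Graph dichotomy).** *Let $\mathcal G$ be a class of graphs of uniformly bounded degree.*

1. *Suppose $\mathcal G$ is hyperfinite. For all $d,\varepsilon>0$ and $0<\delta\le\tau$, there is an $r$ such that every $d$-bounded circuit on a graph in $\mathcal G$ has $\mathbb E\mathcal L_r\le\varepsilon n$ in the ensemble of Theorem 4.1, for every $\theta_0$.*
2. *Suppose $\mathcal G$ is not hyperfinite. There are $d,c>0$ such that, for every $k$, some $d$-bounded circuit on a graph in $\mathcal G$ has $\theta$-independent reduced states on all sets of at most $k$ sites. For uniform parameters, this circuit has $\mathbb E\operatorname{tr}F\ge cn$ at every $t\in(0,1]$.*

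In the second case, neither bounded windows nor scores of bounded Pauli weight recover any of the metric. The proof is given in Appendix C.2.

## 5 FINITE-SHOT ESTIMATION OF THE FULL METRIC

The error $\mathcal L_r$ also controls off-diagonal entries. Put $w_j=w_r(q_j)$ and, for a ridge $\gamma>0$, define

$$L_j=(\mathcal R_{\rho_{w_j}}+\gamma)^{-1}T_{j,w_j},\qquad \overline L_j=L_j-\operatorname{tr}(\rho L_j)I,$$

$$\widetilde F_{jl}=\operatorname{tr}(T_jL_l)+\operatorname{tr}(T_lL_j)-\langle\overline L_j,\overline L_l\rangle_\rho .\tag{2}$$

For a $d$-bounded circuit, this entry vanishes when $\operatorname{dist}(q_j,q_l)>2r+2d$.

We estimate all remaining entries together. In each shot, shift every parameter independently by a uniform element of $\{0,\pm\pi/4\}$, and measure every qubit in a uniformly random Pauli basis. Reconstruct the reduced states and tangents on each pair of nearby windows, and substitute them into (2). Call the result $\widehat F$. This procedure needs no description of the fixed operations.

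**Theorem 5.1 (Size-independent shot cost).** *For all $d,r,t,\varepsilon>0$ there are $\gamma$ and $N$, independent of $n$, such that for every $d$-bounded circuit and every $\theta$, $N$ shots and $O(n)$ arithmetic operations give*

$$\mathbb E\|\widehat F-F\|_1\le\mathcal L_r(\theta,t)+\varepsilon n .$$

Thus, in the settings of Theorems 4.2 and 4.4(1), a constant number of shots estimates the global, unregularized QFIM to any fixed trace-norm error per site.

At random parameters, the usual hardware-efficient ansatz has a symmetry that also controls the update direction.

**Corollary 5.2 (Full QNG direction).** *Consider a $d$-bounded circuit whose fixed operations are Clifford gates and Pauli channels. Suppose that, at some stage, every qubit undergoes a trainable $Y$ rotation followed by a trainable $Z$ rotation. Let $H=\sum_ac_aP_a$, with $|c_a|\le1$ and distinct Pauli strings $P_a$. Assume each string meets at most $d$ sites and each site meets at most $d$ strings. For uniform parameters, $g=\nabla\operatorname{tr}(H\rho)$ and $\mu>0$,*

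$$\mathbb E\big\|(\widehat F_++\mu I)^{-1}g-(F+\mu I)^{-1}g\big\|_2^2\le C_d\,\mu^{-3}\,\mathbb E\|\widehat F-F\|_1,$$

*where $\widehat F_+$ is the positive part of $\widehat F$.*

Both proofs are given in Appendix D.

## 6 DISCUSSION

Local windows recover SLD geometry on planar hardware at every positive dephasing rate, and no equally general statement holds in higher dimensions. If exceptional rates are allowed, hyperfiniteness is the exact condition.

These results concern scaling with $n$. The radius in Theorem 4.2 is doubly exponential, and the shot count grows exponentially with window volume, so the constants are not practical. Trace-norm error per site is weaker than operator-norm error and allows a small fraction of inaccurate directions. Corollary 5.2 controls the gradient direction at random initialization only. The counterexamples use noiseless classical gates and resets. Whether exceptional rates occur in three dimensions when every gate is depolarizing remains open.

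## REFERENCES

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Commun. Math. Phys.*, 130, 1990.

Anonymous. Localizing SLD geometry for scalable quantum natural gradient under circuit noise. ICLR 2027 submission, 2026. See also arXiv:2612.31576.

B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 36, 2006.

S. Chatterjee. On the decay of correlations in the random field Ising model. *Commun. Math. Phys.*, 362, 2018.

R. Cleve, W. van Dam, M. Nielsen, and A. Tapp. Quantum entanglement and the communication complexity of the inner product function. *QCQC*, 1998.

P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

G. De Palma, A. De Pasquale, and V. Giovannetti. Universal locality of quantum thermal susceptibility. *Phys. Rev. A*, 95, 2017.

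A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields*, 181, 2021.

R. Greenblatt, M. Aizenman, and J. Lebowitz. Rounding of first order transitions in low-dimensional quantum systems with quenched disorder. *Phys. Rev. Lett.*, 103, 2009.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28, 1999.

Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35, 1975.

B. Koczor and S. Benjamin. Quantum natural gradient generalized to noisy and nonunitary circuits. *Phys. Rev. A*, 106, 2022.

A. Kolmogorov and Y. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 19, 1967.

R. König and G. Smith. The entropy power inequality for quantum systems. *IEEE Trans. Inf. Theory*, 60, 2014.

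A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. *J. Math. Phys.*, 40, 1999.

R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9, 1980.

A.-R. Negari, Y. Zou, and T. Hsieh. Instability of Markov chains under infinitesimal coherent dissipation. arXiv:2610.18983, 2026.

D. Newsom and M. Levin. An instability of the quantum Markov length. arXiv:2610.12929, 2026.

M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.*, 37, 2009.

D. Petz. Quasi-entropies for finite quantum systems. *Rep. Math. Phys.*, 23, 1986.

M. Płodzień and J. Chwedeńczuk. Operator spreading and recoverability of local quantum Fisher information in a U(1)-broken spin chain. arXiv:2605.02774, 2026.

A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Informatica*, 7, 1977.

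M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 42, 1996.

J. Stokes, J. Izaac, N. Killoran, and G. Carleo. Quantum natural gradient. *Quantum*, 4, 2020.

C. Wang, Q. Zhao, X. Yuan, and X. Cai. Efficient quantum algorithm for mixed-state quantum geometry. arXiv:2610.24686, 2026.

T.-H. Yang, A. Kim, A. Vijay, and J. Y. Lee. Stability of quantum LDPC states under local Pauli noise. arXiv:2610.22357, 2026.

## A ENTROPY AND THE AREA LAW

By (1), the support of $\rho_W$ is the same for all $\theta$ and all positive rates. We work on this support. All quantities below are then smooth and periodic in $\theta$, and entropies extend continuously to zero rates.

As a function of $\theta_j$, we can write $\rho_W=X_0+e^{-2t}X(\theta_j)$. Here $X$ is a linear combination of $\cos2\theta_j$ and $\sin2\theta_j$ with operator coefficients, and $\pm X(\phi)\preceq X_0$ for all $\phi$. Hence $\pm T_{j,W}\preceq 2(e^{2t}-1)^{-1}\rho_W\preceq\rho_W/t$. This gives

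$$\|S_{j,W}\|_{\rm op}\le t^{-1},\qquad F^{\rm KM}_{j,W}\le\operatorname{tr}(T_{j,W}\rho_W^{-1}T_{j,W})\le t^{-2}.\tag{3}$$

The first bound follows by evaluating the SLD equation on an eigenvector of $S_{j,W}$. Monotonicity under channels and the pure-state formula also give $F_{j,W}\le4$.

### A.1 Comparing the two losses

**Lemma A.1.** *For every integer $N\ge0$,*

$$\Delta_j(W)\le(3N+4)\big(\Delta_j^{\rm KM}(W)+2\cdot4^{-N}\big).$$

*Proof.* We use the resolvent representation of monotone metrics (Lesniewski & Ruskai, 1999). For $|x|<1$, set

$$f_W(x)=\max_L\Big\{2\operatorname{Re}\operatorname{tr}(T_jL)-\tfrac{1+x}2\operatorname{tr}(L^\dagger\rho L)-\tfrac{1-x}2\operatorname{tr}(L\rho L^\dagger)\Big\},\tag{4}$$

where $L$ ranges over all operators on $W$. In an eigenbasis of $\rho_W$, with eigenvalues $\lambda_a$ and $z_{ab}=(\lambda_a-\lambda_b)/(\lambda_a+\lambda_b)$,

$$f_W(x)=\sum_{a,b}\frac{2|(T_{j,W})_{ab}|^2}{\lambda_a+\lambda_b}\,\frac1{1-x^2z_{ab}^2}.$$

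Thus $f_W(0)=F_{j,W}$ and $\frac12\int_{-1}^1f_W=F^{\rm KM}_{j,W}$. By (4), the even function $f_V-f_W$ is nonnegative. Its Taylor coefficients have modulus at most $4$.

Put $e_N=2\cdot4^{-N}$, and let $P$ be $e_N$ plus the Taylor polynomial of $f_V-f_W$ of degree $2N$. Then $0\le P\le f_V-f_W+2e_N$ on $[-\frac12,\frac12]$. The function $P(\frac12\cos\phi)\sin^2\phi$ is nonnegative and has at most $2N+3$ nonzero Fourier coefficients, each bounded by its mean. Evaluating at $\phi=\pi/2$ gives

$$\Delta_j(W)\le P(0)\le(2N+3)\frac2\pi\int_{-1/2}^{1/2}P\le\frac4\pi(2N+3)\big(\Delta_j^{\rm KM}(W)+e_N\big).\qquad\square$$

Formula (4) also shows that $F^{\rm KM}_{j,W}$ increases with $W$ and is jointly convex in $(\rho,T_j)$.

### A.2 A de Bruijn identity

Allow separate rates $\mathbf t=(t_1,\dots,t_p)\in[0,\nu]^p$, where $\nu$ is a fixed *total variance*. Draw $\theta_j\sim\mathcal N(\theta_{0,j},\nu-t_j)$ independently, and put

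$$h_W(\mathbf t)=\mathbb E\,\mathsf S(\rho_W(\theta,\mathbf t)).$$

We write $h_W(t)$ when all rates equal $t$.

**Lemma A.2.** *On $(0,\nu)^p$ we have $\partial_{t_j}h_W=\frac12\mathbb EF^{\rm KM}_{j,W}$, and this derivative is nonincreasing in every rate.*

*Proof.* By (1), $\partial_{t_j}\rho=\frac12\partial_{\theta_j}^2\rho$. Differentiating the entropy therefore gives

$$(\partial_{t_j}-\tfrac12\partial^2_{\theta_j})\,\mathsf S(\rho_W)=\tfrac12F^{\rm KM}_{j,W}.$$

Differentiating the law of $\theta_j$ with respect to $t_j$ supplies the term $-\frac12\partial^2_{\theta_j}$. This proves the identity.

If $\mathbf t'\le\mathbf t$, then $(\rho,T_j)$ at $(\theta,\mathbf t)$ is a Gaussian average of its values at $(\theta+\xi,\mathbf t')$. The vector $\theta+\xi$ has the law prescribed for $\mathbf t'$. Joint convexity proves monotonicity. $\square$

### A.3 Proof of Theorem 4.1

Take $\nu=\tau+\delta$. Sums over $W$ run over the cells. We use twice that removing a qubit changes an entropy by at most $\ln2$.

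First consider the total correlation $\sum_W\mathsf S(\rho_W)-\mathsf S(\rho)=D(\rho\|\bigotimes_W\rho_W)$. It starts at zero, and operations within a cell cannot increase it. For an operation between cells, discarding its two qubits cannot increase it, and restoring them after the operation adds at most $4\ln2$. Therefore

$$0\le\Phi(t):=\sum_Wh_W(t)-h_V(t)\le4K\ln2 .\tag{5}$$

Next fix a cell $W$ that is joined to other cells by $K_W$ operations. Let $\xi$ be the angle errors of the rotations anchored outside $W$. For fixed $\theta$, follow the Holevo quantity $\mathsf S(\mathbb E_\xi\rho_W^\xi)-\mathbb E_\xi\mathsf S(\rho_W^\xi)$ through the circuit. It starts at zero and can increase only at those $K_W$ operations. Discarding and restoring the one affected qubit of $W$ bounds each increase by $2\ln2$.

The mean over $\theta$ of its final value is the increment of $h_W$ when the rates anchored outside $W$ rise together from $0$ to $t$. By Lemma A.2, $h_W$ is concave along this segment. Hence

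$$t\sum_{j:\,q_j\notin W}\partial_{t_j}h_W\le2K_W\ln2 .$$

Since $\sum_WK_W=2K$, at each fixed $t$ we obtain

$$\frac12\mathbb E_\theta\sum_j\Delta_j^{\rm KM}(W(j))=-\Phi'(t)+\sum_W\sum_{j:\,q_j\notin W}\partial_{t_j}h_W\le-\Phi'(t)+\frac{4K\ln2}{t}.$$

By (5), the integral over $[\tau,\tau+\delta]$ is at most $4K\ln2\,(1+\ln2)<5K$. This proves the first bound. The second follows from Lemma A.1 with $N=\lceil\log_4(2+p\delta/K)\rceil$. $\square$

## B LOCALIZATION IN TWO DIMENSIONS

### B.1 Variance of the log-likelihood ratio

For states $\rho,\sigma$ with the same support, write

$$D=D(\rho\|\sigma),\qquad \mathsf V=\operatorname{tr}\rho(\ln\rho-\ln\sigma-D)^2,\qquad Q_s=\operatorname{tr}\rho^{1+s}\sigma^{-s}.$$

Under a channel, $D$ and $Q_1$ cannot increase, and $Q_{-s}$ cannot decrease for $0<s<1$ (Petz, 1986).

**Lemma B.1.** *Suppose $Q_1\le e^M$, and let $0<s<1$.*

1. *For an absolute constant $C$, we have $\mathsf V\le C(M+M^2)$ and $\ln Q_{-s}\le-sD+Cs^2(M+M^2)$.*
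2. *If $Q_{-s}\le e^{-sa}$, then $a\le D$ and $\mathsf V\le2M(D-a+1/s)+4/s^2$.*

*Proof.* Let $(\lambda_i,\psi_i)$ and $(\mu_l,\phi_l)$ be the eigenpairs of $\rho$ and $\sigma$. Following Nussbaum & Szkoła (2009), let $Y=\ln(\lambda_i/\mu_l)$ with probability $\lambda_i|\langle\psi_i,\phi_l\rangle|^2$. Then

$$\mathbb EY=D,\qquad \operatorname{Var}Y=\mathsf V,\qquad \mathbb Ee^{xY}=Q_x,\qquad \mathbb Ee^{-Y}=1.$$

In particular, $0\le D\le M$. Markov's inequality gives $\mathbb EY_-^2\le2$ and $\mathbb E(Y-M)_+^2\le2$.

It follows that $\mathbb EY^2\le2M^2+6$. Also $\mathbb EY^2\le\mathbb E(e^Y+e^{-Y}-2)\le e^M-1$. Together these give $\mathbb EY^2\le C(M+M^2)$. For every real $y$,

$$e^{-sy}\le1-sy+s^2\big(y^2/2+e^{-y}-1+y\big).$$

Taking expectations completes part 1.

For part 2, Jensen's inequality gives $a\le D$. Since $Q_{-s}\le1$, we may assume $a\ge0$. We have $\Pr(Y<a-u)\le e^{-su}$, so $\mathbb E(Y-a)_-\le1/s$ and $\mathbb E(Y-a)_-^2\le2/s^2$.

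Thus $X=(Y-a)_+$ has mean at most $D-a+1/s$. From $X\le M+(Y-M)_+$ we get $X^2\le2MX+(Y-M)_+^2$. The claim follows from $\mathsf V\le\mathbb E(Y-a)^2$. $\square$

### B.2 Proof of Theorem 4.2

Constants depend only on $d,c_0,t,v$. Take $\theta\sim\mathcal N(\theta_0,vI)$, and define $h_W$ with total variance $t+v$. Put

$$\kappa_W(\theta)=\tfrac12\sum_jF^{\rm KM}_{j,W}(\theta,t),\qquad\text{so that}\qquad h_W'(t)=\mathbb E\kappa_W(\theta).$$

Let $A$ be large, and set

$$\Lambda=\lceil e^{C_1A^2}\rceil,\qquad \zeta=e^{C_0A^2}/\sqrt\Lambda .$$

We choose $C_0$ sufficiently large, and then $C_1$ sufficiently large. We will prove that, for $r\ge\Lambda^\Lambda$,

$$\mathbb E\sum_j\Delta_j^{\rm KM}(w_r(q_j))\le Cn/A.\tag{6}$$

If $n\le\Lambda^\Lambda$, each window is a whole connected component and the loss is zero. Assume $n>\Lambda^\Lambda$.

**Step 1: choosing two scales.** For $1\le i\le\Lambda$, take the partition supplied by the hypothesis for cell size $\Lambda^i$. Let $\mathcal P_i$ consist of the connected components of the cells in the common refinement of partitions $i,\dots,\Lambda$. The partitions $\mathcal P_i$ are nested. Their cells have at most $\Lambda^i$ sites, and at most $2c_0n\Lambda^{-i/2}$ edges join different cells.

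The *interior* of a cell consists of the sites whose backward light cones stay in that cell. All but $Cn\Lambda^{-i/2}$ sites are interior. The state on the union of the interiors is a product over cells, and each factor depends only on parameters anchored in its cell.

Let $f_i$ be the sum of $\mathbb E\kappa_W(\theta)$ over the interiors $W$ of $\mathcal P_i$. By monotonicity and (3),

$$0\le f_1\le\dots\le f_\Lambda\le\tfrac12\mathbb E\sum_jF^{\rm KM}_{j,w_r(q_j)}\le Cn .\tag{7}$$

Choose $i<\Lambda$ with $f_{i+1}-f_i\le Cn/\Lambda$, and set

$$k=\Lambda^i,\qquad k'=\Lambda k,\qquad\delta=A/\sqrt{k'} .$$

Then $\delta\le A/\Lambda\le\min(t,v)/2$ and $\delta k\ge A$.

Let $b$ range over the interiors of $\mathcal P_i$. Bundle the cells of $\mathcal P_{i+1}$ greedily into at most $2n/k'$ groups, each with at most $2k'$ sites. For each group, let $G$ be the union of its interiors. Each $b$ lies in the set $G$ of its group, and $\sum_G\mathbb E\kappa_G(\theta)=f_{i+1}$.

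For $W=b$ or $W=G$, let $m_W$ count the parameters anchored in the underlying cells. Thus $m_b\le dk$ and $m_G\le2dk'$. Each family of counts sums to at most $dn$.

**Step 2: changing the rate by $\delta$.** Let $\theta'=\theta+\sqrt\delta Z$, with $Z$ an independent standard Gaussian vector. For $W=b$ or $G$, define

$$\omega=\rho_W(\theta',t-\delta),\qquad\rho=\rho_W(\theta',t),\qquad\sigma=\rho_W(\theta,t).$$

Let $D_W$ and $\mathsf V_W$ refer to the pair $(\rho,\sigma)$. By (1), these three states are images of Gaussian distributions under one channel. Data processing gives

$$Q_1\le e^{M_W},\qquad M_W=\delta\|Z_W\|_2^2/t,$$

where $Z_W$ contains the $m_W$ relevant coordinates.

For $u\in\{t,v\}$, the $\chi^2$-divergence of $\mathcal N(0,u\pm\delta)^{\otimes m_W}$ from $\mathcal N(0,u)^{\otimes m_W}$ is

$$(1-\delta^2/u^2)^{-m_W/2}-1\le e^{Cm_W\delta^2}-1=:\chi_W^2 .$$

The corresponding relative entropy is at most $Cm_W\delta^2$. Moreover,

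$$\chi_b\le C\delta\sqrt{m_b}\le CA/\sqrt\Lambda,\qquad\chi_G\le e^{CA^2}.\tag{8}$$

Since $\mathbb E_Z\omega=\sigma$,

$$I_W:=h_W(t)-h_W(t-\delta)=\mathbb E\,D(\omega\|\sigma).$$

We expand

$$D(\omega\|\sigma)=D(\omega\|\rho)+D_W+\operatorname{tr}\big[(\omega-\rho)(\ln\rho-\ln\sigma-D_W)\big].$$

Write $\omega-\rho$ as an integral against the difference of two Gaussian densities. Cauchy–Schwarz bounds the modulus of the last term by $\chi_W\sqrt{\mathsf V_W}$. Hence

$$|I_W-\mathbb ED_W|\le Cm_W\delta^2+\chi_W\,\mathbb E\sqrt{\mathsf V_W}.\tag{9}$$

Similarly, $\mathbb E_Z\rho=\rho_W(\theta,t+\delta)$ gives

$$\mathbb ED_W=\mathbb E\,\mathsf S(\rho_W(\theta,t+\delta))-\mathbb E\,\mathsf S(\rho_W(\theta',t))+\mathbb E\,D(\rho_W(\theta,t+\delta)\|\sigma).$$

Apply Lemma A.2, with total variance $t+v+\delta$, to the first two terms. This yields

$$\mathbb ED_W\le\delta\,\mathbb E\kappa_W(\theta')+Cm_W\delta^2.\tag{10}$$

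**Step 3: the two scales have nearly equal relative entropy.** Concavity gives $I_b\ge\delta\,\mathbb E\kappa_b(\theta)$. Lemma B.1(1) and (8) give

$$\chi_b\,\mathbb E\sqrt{\mathsf V_b}\le C\delta\sqrt{m_b}\big(\sqrt{\delta m_b}+\delta m_b\big)\le C\delta m_bA/\sqrt\Lambda .$$

By (9),

$$\sum_b\mathbb ED_b\ge\delta f_i-\delta n\zeta .\tag{11}$$

For the groups, write $\kappa_G=\sum_{b\subseteq G}\kappa_b+g_G$. Then $0\le g_G\le Ck'$ and $\sum_G\mathbb Eg_G(\theta)\le Cn/\Lambda$. Changing measure from $\theta'$ to $\theta$ and using Cauchy–Schwarz,

$$\mathbb E\kappa_b(\theta')\le\mathbb E\kappa_b(\theta)+Cm_b\chi_b,\qquad \mathbb Eg_G(\theta')\le(1+\chi_G)\sqrt{Ck'\,\mathbb Eg_G(\theta)} .$$

There are at most $2n/k'$ groups, so the last terms sum to at most $e^{CA^2}n/\sqrt\Lambda$. By (10),

$$\sum_G\mathbb ED_G\le\delta f_i+\delta n\zeta .\tag{12}$$

**Step 4: the groups have small variance.** Set $s=1/(\delta k\sqrt\Lambda)<1$. The states on the sets $b\subseteq G$ form a product. Data processing and Lemma B.1(1) therefore show that the pair of states on $G$ satisfies $Q_{-s}\le e^{-sa_G}$, where

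$$a_G=\sum_{b\subseteq G}\big[D_b-Cs(M_b+M_b^2)\big].$$

Our choice of $s$ gives

$$s\sum_b\mathbb E(M_b+M_b^2)\le Cs\delta n(1+\delta k)\le\frac{C\delta n}{\sqrt\Lambda},\qquad\sum_G\frac1s\le\frac{2\delta n}{\sqrt\Lambda}.$$

Together with (11) and (12), this implies $\sum_G\mathbb E(D_G-a_G+1/s)\le C\delta n\zeta$. We also have $\sum_G\mathbb EM_G\le C\delta n$. Lemma B.1(2) and Cauchy–Schwarz now give

$$\sum_G\mathbb E\sqrt{\mathsf V_G}\le C\delta n\sqrt\zeta .$$

Substitute this bound, (8) and (12) into (9). For $C_1$ sufficiently large,

$$\sum_GI_G\le\delta f_i+\delta n\big(\zeta+C\delta+e^{CA^2}\sqrt\zeta\big)\le\delta f_i+\delta n/A .$$

**Step 5: restoring the boundary.** The sets $G$ carry a product state and omit at most $Cn/\sqrt{k'}$ qubits. Thus $|h_V-\sum_Gh_G|\le Cn/\sqrt{k'}=C\delta n/A$ at both rates. This is where the exponent in the two-dimensional hypothesis is needed. By concavity,

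$$\delta h_V'(t)\le h_V(t)-h_V(t-\delta)\le\delta f_i+C\delta n/A .$$

With (7), this proves (6). Lemma A.1 then gives $\mathbb E\mathcal L_r\le Cn(\ln A)/A$. Choose $A$ to be a large multiple of $\varepsilon^{-3/2}$, so that $\ln\ln\Lambda^\Lambda=O(\varepsilon^{-3})$. Averaging over $\theta_0$ proves the statement for uniform parameters. $\square$

## C COUNTEREXAMPLES AND THE GRAPH DICHOTOMY

A *source bit* $y_j$ is obtained by applying the noisy rotation $e^{i\theta_jX}$ to $|0\rangle$ and measuring in the computational basis. Its bias is

$$\beta_j=\mathbb E[(-1)^{y_j}\mid\theta]=e^{-2t}\cos2\theta_j.$$

We process source bits using uniform random bits, XOR gates and resets. The states are then diagonal, and $F$ is the classical Fisher information.

Parameters are uniform unless stated otherwise. The score $s_j=\partial_{\theta_j}\ln\Pr(y_j\mid\theta_j)$ satisfies

$$|s_j|\le1/t,\qquad\mathbb Es_j^2\ge2e^{-4t},\qquad\mathbb EF_{j,W}=\mathbb E\big(\mathbb E[s_j\mid\theta,\text{output on }W]\big)^2.\tag{13}$$

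### C.1 Proof of Theorem 4.3

**A hierarchy of hashes.** Fix integers $i_0<I$. Put $L_{i_0}=1$ and $L_i=2^{4i}L_{i-1}$. Divide a cube of side $L_I$ into nested level-$i$ blocks of side $L_i$. A level-$i$ block has $M=2^{12i}$ children. Each block has a secret $U$ of $u_i$ bits and a public record $Y$.

The secret of site $j$ is a uniform bit $x_j$. The site publishes $z_j=x_j\oplus y_j$, and its record is $(\theta_j,z_j)$.

At level $i$, let $h\le u_{i-1}$ be the conditional entropy, in bits, of a child's secret given its record. Put $a=2^{7i}u_{i-1}$ and $u_i=6a$. Multiply the concatenated secrets of the children by an independent random binary Toeplitz matrix with $\lceil Mh\rceil+2a$ rows. The last $6a$ output bits form the new secret, and the others are published. If there are fewer than $6a$ bits, pad the secret with zeros and publish nothing.

The new record consists of the children's records, the matrix and the published bits. The root also publishes its secret.

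For one child, the surprisal $-\log_2\Pr(U\mid Y)$ exceeds $u_{i-1}+x$ with probability at most $2^{-x}$. Its variance is therefore $O(u_{i-1}^2)$. Since $a=2^i\sqrt M\,u_{i-1}$, Chebyshev's inequality shows that the total surprisal of $M$ or $M-1$ children is within $a$ of its mean, except with probability $O(4^{-i})$.

**Global decoding.** A random Toeplitz matrix maps each nonzero vector to a uniform vector. Given the children's records, at most $2^{Mh+a}$ tuples of secrets have surprisal at most $Mh+a$. Each incorrect tuple matches the full hash with probability at most $2^{-Mh-2a}$. Hence a block's secret and record determine its children's secrets with error probability $O(4^{-i})$.

Descending from the root recovers any specified $x_j$, and thus $y_j$, with error probability at most $\epsilon=C4^{-i_0}$. By (13),

$$\mathbb EF_{jj}\ge2e^{-4t}-4\epsilon/t^2.\tag{14}$$

For now, expectations include the matrices.

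**Local hiding.** We use the leftover hash lemma (Håstad et al., 1999) in the following form. Suppose an input has surprisal at least $k$, except with probability $\alpha$. Then an $\ell$-bit universal hash of it is within total variation distance $\alpha+2^{(\ell-k)/2}$ of uniform, jointly with the hash function.

Fix one child of a non-root block. Except with probability $O(4^{-i})$, the other children have total surprisal at least $(M-1)h-a\ge Mh-2a$. If the block publishes any bits, it publishes at most $Mh-3a$. The other children's contribution to these bits is therefore $O(4^{-i})$-close to uniform, given their records and the matrix. So everything added to the fixed child's record is $O(4^{-i})$-close to independent of all variables in that child.

Iterate from site $j$ to its level-$(I-1)$ block $B$. Within total variation distance $\epsilon$, the record $Y_B$ consists of $(\theta_j,z_j)$ and data independent of $(\theta_j,x_j,y_j)$. Since $\mathbb E[s_j\mid\theta_j,z_j]=0$, the function $\varphi=\mathbb E[s_j\mid Y_B]$ satisfies

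$$\mathbb E\varphi^2=\mathbb E\,s_j\varphi\le2\epsilon/t^2.\tag{15}$$

Choose $i_0$, depending only on $t$, so that $6\epsilon/t^2\le e^{-4t}$.

**Layout.** Binary polynomials of degree $N$ can be multiplied by a bilinear algorithm of size $O(N\log N\log\log N)$ (Schönhage, 1977). Fixing one factor gives a circuit of linear gates for each hash, with bounded fan-in and fan-out. Its wiring does not depend on the matrix. At level $i$, its size $N_i$, including inputs, satisfies

$$\log_2N_i=\tfrac72i^2+O(i),\qquad\text{whereas}\qquad\log_2L_i^2=4i^2+O(i).$$

Put $\ell_i=L_i/2^{i+1}$. There is an $i_1$, independent of $I$, such that $\ell_i^2>N_i+N_{i+1}$ for all $i\ge i_1$.

For $i\ge i_1$, place the level-$i$ gates at points of their block whose three coordinates are odd multiples of $2^i$. Each coordinate has $\ell_i$ possible values. Choose positions greedily so that, in each block, its gates and its children's output gates have distinct horizontal projections. The preceding inequality leaves enough choices. Gates below level $i_1$, and wires up to level $i_1$, can be placed arbitrarily in their blocks at bounded cost.

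Route each wire of level $i>i_1$ in the manner of Kolmogorov & Barzdin (1967). From $(x,y,z)$, move vertically to a height $c$ in the block that is an odd multiple of $2^i$. Then move to $(x',y,c)$, to $(x',y',c)$, and vertically to the endpoint $(x',y',z')$.

Within one block, each vertical line carries $O(1)$ such wires. Only $O(\ell_i)$ wires share a value of $y$ or of $x'$, and there are $\ell_i$ heights. A greedy choice of heights therefore puts $O(1)$ wires on each horizontal line.

Every point of a level-$i$ route has a coordinate that is an odd multiple of $2^i$ or of $2^{i-1}$. Hence each site is used by at most six of these levels. After subdividing wires by identity gates, we have a nearest-neighbor linear circuit with a number of gates per site bounded independently of $I$.

**Bounded depth.** We use a standard randomized encoding (cf. Applebaum et al., 2006). Give each wire an independent uniform mask, and output the following bits:

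- each $z_j$, and each input $x_j$ plus the mask of its wire;
- for each gate, its output mask plus the gate applied to its input masks;
- the mask of each wire that is to be published.

Reset everything else. Each output depends on a bounded number of nearby bits, so this circuit is $d$-bounded for some $d=d(t)$.

The outputs are in bijection with the published bits together with the masked wire values. The masked values are uniform and independent of the unmasked variables. Thus (14) holds for this circuit. For the same reason, the outputs of the subcircuit of $B$ reveal nothing beyond $Y_B$.

The root circuit occupies $O(N_IL_I)=o(n)$ sites. Fix $r$ and take $I$ large. At least half of the windows then avoid these sites and lie within one level-$(I-1)$ block. For those windows, (14) and (15) give $\mathbb E\Delta_j\ge e^{-4t}$. Some fixed choice of the matrices attains at least the average total loss. $\square$

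### C.2 Proof of Theorem 4.4

For part 1, take cells of at most $k$ sites with at most $\varepsilon'n$ edges between them, and split them into connected components. Then $W(j)\subseteq w_k(q_j)$ and $K\le d\varepsilon'n$. Theorem 4.1 gives the claim when $\varepsilon'$ is small enough.

For part 2, let $\bar d$ be the degree bound. There is an $\alpha>0$ such that, for every $k_0$, some graph in $\mathcal G$ has no partition into cells of size at most $k_0$ with at most $2\alpha n$ crossing edges.

**An expanding subgraph.** In such a graph, repeatedly remove a set $U$ of at most $k_0$ sites whose edge boundary in the remaining graph is smaller than $\alpha|U|$. Let $V'$ be what remains. The removed sets and the singletons of $V'$ form a partition with at most $\alpha n+\bar d|V'|/2$ crossing edges. Hence $|V'|>2\alpha n/\bar d$. In the graph induced on $V'$, every set $U$ of at most $k_0$ sites has at least $\alpha|U|$ boundary edges.

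Let $P=I-\mathsf L/(2\bar d)$, where $\mathsf L$ is the Laplacian of this induced graph. For $f$ supported on at most $k_0$ sites, integration over level sets and Cauchy–Schwarz give

$$\alpha\|f\|^2\le\sum_{\{u,u'\}}|f(u)^2-f(u')^2|\le\sqrt{2\bar d\,\langle f,\mathsf Lf\rangle}\;\|f\|,$$

where the sum runs over edges. Since $0\preceq P\preceq I$, it follows that $\|Pf\|\le\lambda\|f\|$, with $\lambda^2=1-\alpha^2/(4\bar d^2)$. Iterating,

$$\langle1_U,P^R1_U\rangle\le\lambda^R|U|\qquad\text{whenever }|U|\le k_0(\bar d+1)^{-R}.\tag{16}$$

**A local code.** We follow the expander-code argument of Sipser & Spielman (1996). By the Gilbert–Varshamov bound, there is a $\delta_0>0$ such that every large length $Q$ admits a binary linear code of codimension at most $Q/1000$ and distance at least $\delta_0Q$. Fix a large $R$, independent of $k_0$, with $\lambda^R<\delta_0/2$. Put $Q=(2\bar d)^R$.

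Assign a bit to each of the $m=Q|V'|$ walks of length $R$ in the multigraph with adjacency matrix $2\bar dP$. Store each bit at the start of its walk. At every site, require the $Q$ outgoing bits and the $Q$ incoming bits each to lie in the code above. These at most $m/500$ checks define a code $\mathcal C$.

Take a nonzero codeword, and let $U$ be the set of start and end points of the walks in its support. Its weight is at least $\delta_0Q|U|/2$ and at most $Q\langle1_U,P^R1_U\rangle$. By (16), $|U|>k_0(\bar d+1)^{-R}$. The codeword is stored on at least $\delta_0|U|/2$ sites, which exceeds $k$ when $k_0$ is large. Consequently, a uniform word of $\mathcal C^\perp$ is uniform on any set of at most $k$ sites.

**The circuit.** Output $z=y\oplus x$, where $y$ consists of $m$ source bits and $x$ is uniform in $\mathcal C^\perp$. To generate $x$, draw one random bit per check and add it to the bits in that check. All communication has range at most $R$, so the circuit is $d$-bounded with $d$ independent of $k$. After resetting the work bits, reduced states on at most $k$ sites do not depend on $\theta$.

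Unconditionally, $z$ is uniform. Subadditivity and Pinsker's inequality give, for $t\le1$,

$$I(\theta:z)\ge\sum_j\tfrac12\mathbb E\beta_j^2-\frac{m\ln2}{500}=m\Big(\frac{e^{-4t}}4-\frac{\ln2}{500}\Big)\ge\frac m{400}.$$

Fix all parameters except $\theta_j$. The law of $z$ has the form $\bar p(z)(1+\beta_j\psi(z))$, with $|\psi|\le1$. Bounding relative entropy by $\chi^2$-divergence shows that $z$ carries at most $\mathbb E\beta_j^2\,\mathbb E_{\bar p}\psi^2$ nats of information about $\theta_j$.

On the other hand, $F_{jj}\ge\frac12(\beta_j')^2\,\mathbb E_{\bar p}\psi^2$ and $\mathbb E(\beta_j')^2=4\,\mathbb E\beta_j^2$. By independence of the parameters,

$$\mathbb E\operatorname{tr}F\ge2\sum_jI(\theta_j:z\mid\theta_{-j})\ge2I(\theta:z)\ge\frac m{200}\ge cn .\qquad\square$$

### C.3 Two examples on a chain

*The order of the area law is attained.* Let $\delta=\tau\le1$ and $r\ge1/\tau$. Divide a chain into segments of $2r+2$ qubits, and prepare a GHZ state on each with one CNOT per edge. Apply $m=\lceil1/\tau\rceil$ trainable $Z$ rotations per segment. Every radius-$r$ window has zero Fisher information, while $F_{jj}=4e^{-4tm}\ge4e^{-16}$ for $t\le2\tau$. Cells of $r$ sites have $K\le n/r$, so the loss is $\Omega(K/\delta)$.

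*Perturbing the parameters is necessary.* Take uniform bits $x_j$. Output $x_1$ at the first site, and $x_j\oplus x_{j+1}$ and $x_j\oplus y_j$ at site $j$. At $\theta=(\pi/4,\dots,\pi/4)$, flipping all $x_j$ and $y_j$ preserves their law and every output except $x_1$. Windows that miss the first site therefore have zero Fisher information. The full output determines $y$, so $F_{jj}=4e^{-4t}$ for every $t$.

## D FINITE-SHOT ESTIMATION

### D.1 Proof of Theorem 5.1

Expanding (2) gives

$$(F-\widetilde F)_{jl}=\langle S_j-\overline L_j,\;S_l-\overline L_l\rangle_\rho .$$

Thus $F-\widetilde F\succeq0$. Centering cannot increase the distance to $S_j$, so orthogonality gives

$$\|S_j-\overline L_j\|_\rho^2\le\Delta_j(w_j)+\|S_{j,w_j}-L_j\|_\rho^2 .$$

Every eigenvalue $\lambda$ of $\mathcal R_{\rho_{w_j}}$ satisfies $\lambda\gamma^2/(\lambda+\gamma)^2\le\gamma/4$. By (3), the last term is at most $\gamma\mathsf d/(4t^2)$, where $\mathsf d=\mathsf d(d,r)$ bounds the Hilbert-space dimension of a window. A choice of $\gamma$ independent of $n$ therefore gives

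$$\|F-\widetilde F\|_1\le\mathcal L_r+\varepsilon n/2.$$

Only $O(n)$ entries of $\widetilde F$ can be nonzero. Each depends only on $\rho_U$, $T_{j,U}$ and $T_{l,U}$, where $U=w_j\cup w_l$. The parameter-shift rule reads

$$T_j=\rho(\theta+\tfrac\pi4e_j,t)-\rho(\theta-\tfrac\pi4e_j,t).$$

The set $U$ and its backward light cone have bounded size. Hence each pattern of shifts in that cone and of measurement bases on $U$ has probability bounded below. Weighting outcomes by the inverse probabilities gives bounded unbiased estimates of all Pauli coefficients of the three operators.

When computing $L_j$, replace the estimate of $\rho_{w_j}$ by its positive part. For fixed $\gamma$, the resolvent identity shows that (2) is then Lipschitz in these bounded estimates. Thus $\mathbb E|\widehat F_{jl}-\widetilde F_{jl}|\le C/\sqrt N$, with $C$ independent of $n$. Summing over entries gives $\mathbb E\|\widehat F-\widetilde F\|_1\le Cn/\sqrt N$. This is at most $\varepsilon n/2$ for a constant $N$. $\square$

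### D.2 Proof of Corollary 5.2

Let $Q$ be a Pauli string acting on the output. Propagate it backward to the stage of $Y$ and $Z$ rotations. It remains a Pauli string, commutes with Pauli channels, and changes the signs of some angles. It is then absorbed by shifting angles in that stage by multiples of $\pi/2$. Hence there is a diagonal sign matrix $\Sigma$ and a vector $c$ such that

$$\rho(\Sigma\theta+c,t)=Q\rho(\theta,t)Q\qquad\text{for all }\theta .$$

This change of variables preserves the uniform measure and sends $F$ to $\Sigma F\Sigma$. The random shifts are symmetric, and $Q$ only relabels Pauli outcomes. So it also sends $\widehat F$ to $\Sigma\widehat F\Sigma$ in law. The gradient becomes $\Sigma\sum_a\epsilon_a(Q)c_ag_a$, where $g_a=\nabla\operatorname{tr}(P_a\rho)$ and $QP_aQ=\epsilon_a(Q)P_a$.

For uniform $Q$, the signs $\epsilon_a(Q)$ are orthonormal. With $\mathsf M=(\widehat F_++\mu I)^{-1}-(F+\mu I)^{-1}$, it follows that

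$$\mathbb E\|\mathsf Mg\|_2^2=\mathbb E\sum_ac_a^2\|\mathsf Mg_a\|_2^2\le C_d\,\mathbb E\|\mathsf M\|_{\rm HS}^2 .$$

The inequality holds because the matrix with columns $g_a$ has bounded entries and, by light cones, a bounded number of nonzero entries in each row and column.

Finally, $\|\mathsf M\|_{\rm op}\le1/\mu$. The resolvent identity and $F\succeq0$ give

$$\|\mathsf M\|_1\le\mu^{-2}\|\widehat F_+-F\|_1\le2\mu^{-2}\|\widehat F-F\|_1 .$$

The bound $\|\mathsf M\|_{\rm HS}^2\le\|\mathsf M\|_{\rm op}\|\mathsf M\|_1$ completes the proof. $\square$
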